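# Distributed Resource Allocation Games over Switching Networks: A Necessary and Sufficient Condition for Marginal-Cost Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to keep a budget balanced during distributed optimization is to pass resource from agents with high marginal cost to neighbors with low marginal cost. For one coalition this tolerates switching networks. For competing coalitions it is known to work on fixed undirected networks. This paper determines the games for which it tolerates switching at every network size. For a smooth, strongly monotone game whose coalitions influence one another, the exchange converges in all replicas of the game, on all uniformly jointly connected balanced digraphs, if and only if each coalition can recalibrate its marginal costs by an increasing function so that the pseudo-gradient becomes a gradient. For the squared-Laplacian exchange of Zhou, Wen, Lv, Yang and Chen, the exact condition is a weighted potential. When the condition fails, arbitrarily small steps and graphs that are connected at every instant do not restore convergence, and quadratic games can diverge exponentially. One additional scalar per agent removes the obstruction for every strongly monotone game.

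**Index Terms.** Distributed resource allocation, multi-coalition game, anytime feasibility, switching topology, potential game.

## I. Introduction

In distributed resource allocation (DRA), the members of a coalition divide a budget so as to minimize their total cost. If the iterates are implemented online, the budget must be met at every step. The center-free method [3], [4] achieves this by moving resource along each link toward the lower marginal cost. It needs no memory, and versions of it converge on switching graphs [5], [6], on balanced digraphs [7], and with nonlinear links [8].

Zhou, Wen, Lv, Yang and Chen [1] carried this mechanism over to several coalitions with conflicting interests. They proved linear convergence to the Nash equilibrium (NE) of strongly monotone games on fixed undirected graphs, with all budgets met throughout. Directed graphs under hard balance constraints were later treated in [2]. Other NE-seeking methods handle directed or time-varying graphs under strong monotonicity [9], [10]. It is therefore natural to expect that marginal-cost exchange keeps its tolerance of switching when coalitions compete.

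This expectation is false except for a thin class of games, which we identify exactly. In an exchange algorithm the graph determines the direction in which the allocation moves. Switching can then lead the allocation around a closed loop, although every transfer benefits the coalition that makes it.

The contributions are as follows.

(i) Laplacian exchange converges under switching in all replicas of a game if and only if the game has a *calibrated potential*, a notion introduced here. For the squared-Laplacian exchange of [1], the condition is a weighted potential. Costs may be nonlinear and may depend on all decisions.

(ii) When the condition fails, nonconvergence is robust to the initial state and to estimation errors. In a basic example, a conflict of strength $\kappa$ first produces cycles at $\Theta(1/\kappa)$ agents. In splittable routing with at least three users, only affine and exponential latencies are free of small cycles.

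(iii) With one extra scalar per agent, exact balance and linear convergence hold for all strongly monotone games on switching balanced digraphs.

The link between potentials and improvement cycles goes back to Monderer and Shapley [11], and Ewerhart [12] gave local necessary conditions for ordinal potentials in smooth games. Potentials are also known to be necessary for guaranteeing pure equilibria in certain classes of finite games [13], [14]. Here the moves are only transfers between two agents, and the resulting class is strictly larger than that of weighted potential games.

The necessity proof borrows from thermodynamics, with resource as heat and marginal cost as an empirical temperature. Obtaining a temperature scale from a separating hyperplane is an idea of Feinberg and Lavine [15]. The work here is to realize the separated cone by exact cycles of finitely many agents, and to prove that the resulting scales are differentiable and strictly increasing. Replication is used in the manner of Debreu and Scarf [16].

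Section II states the problem and Section III proves the characterization. Section IV gives the algorithm with memory, Section V contains examples, and Section VI concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $e_a$ is a coordinate vector, $DP$ is the Jacobian of $P$, and $K^\circ$ is the interior of $K$. We write $t_\pm=\max\{\pm t,0\}$.

## II. Problem Statement

### A. Game Formulation

There are $N\ge2$ coalitions. Coalition $i$ has a set $\mathcal V_i$ of $n_i$ agents. Let $\mathcal V=\bigcup_i\mathcal V_i$, and let $\iota(a)$ be the coalition of agent $a$. Coalition $i$ solves

$$\min_{x_i\in\mathbb R^{\mathcal V_i}} f_i(x)\quad\text{s.t.}\quad \sum_{a\in\mathcal V_i}x_a=R_i. \tag{1}$$

Call this game $\Gamma$ and its feasible set $\Omega$. The *price* of agent $a$ is the marginal cost $P_a=\partial f_{\iota(a)}/\partial x_a$, so $P=(P_a)$ is the pseudo-gradient.

Let $\mathcal Z$ be the space of vectors that sum to zero on every coalition, and let $\Pi$ be the orthogonal projector onto $\mathcal Z$. A vector $p$ is *level* if it is constant on every coalition, that is, if $\Pi p=0$.

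**Assumption 1.** Each $f_i$ is $C^2$, and $P$ is $\Lambda$-Lipschitz and $\mu$-strongly monotone on $\mathbb R^{\mathcal V}$.

Then $P$ is a $C^1$ diffeomorphism of $\mathbb R^{\mathcal V}$. The unique NE $x^*$ is the feasible point with level prices, and

$$\mu\|x-x^*\|\le\|\Pi P(x)\|,\qquad x\in\Omega. \tag{2}$$

The *influence digraph* $\mathcal D(x)$ has an arc from coalition $i$ to coalition $l\ne i$ if $\partial P_a/\partial x_b(x)\neq0$ for some $a\in\mathcal V_i$ and $b\in\mathcal V_l$.

**Assumption 2.** $\mathcal D(x)$ is strongly connected whenever $P(x)$ is level.

The *replica* $\Gamma^r$ consists of $r$ copies $x^1,\dots,x^r$ of the decision vector. Coalition $i$ has $rn_i$ agents, cost $\sum_s f_i(x^s)$, and pooled budget $rR_i$. One may think of the same firms competing in $r$ identical regions. The NE is $(x^*,\dots,x^*)$, and $\mu$ and $\Lambda$ do not change. We reuse the symbols $P,\Omega,\mathcal Z,x^*$ in replicas.

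### B. Network Topology and the Associated Matrices

At step $k$, coalition $i$ exchanges resource over an unweighted digraph with arc set $\mathcal E_i(k)$ and Laplacian

$$(L_i(k)p)_a=\sum_{b:(a,b)\in\mathcal E_i(k)}(p_a-p_b).$$

Put $L(k)=\mathrm{diag}\{L_1(k),\dots,L_N(k)\}$. All digraphs are *balanced*: each node has equal in-degree and out-degree. This includes undirected graphs. A sequence is *$B$-connected* if, in each coalition, the union of any $B$ consecutive graphs is strongly connected.

We study the algorithms

$$\mathsf A_\sigma:\qquad x(k+1)=x(k)-\alpha L(k)^\sigma P(x(k)),\qquad\sigma\in\{1,2\}. \tag{3}$$

Both keep $x(k)$ in $\Omega$. Algorithm $\mathsf A_1$ is the center-free method. Algorithm $\mathsf A_2$ is the incremental form of the first algorithm of [1] with exact state estimates, and is considered on undirected graphs only.

### C. Design Objective

A convergence guarantee should survive both link changes and growth of the network. We formalize this in a strong and a weak way.

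**Definition 1.** $\mathsf A_\sigma$ is *reliable* for $\Gamma$ if, for every replica, every $B$, and every bounded set of feasible initial states, there is $\alpha_0>0$ such that (3) converges linearly to the NE for all $\alpha\in(0,\alpha_0]$ and all $B$-connected sequences.

It is *weakly reliable* if, for every replica and every feasible initial state, there are arbitrarily small $\alpha>0$ for which (3) converges to the NE along every sequence of connected undirected coalition graphs.

The objective is to find all games with these properties.

## III. Distributed NE Computation Without Memory

### A. Calibrated Potentials and Main Results

**Definition 2.** A function $S$ is a *calibrated potential* if there are $C^1$ functions $\varphi_1,\dots,\varphi_N$ of one variable, with $\varphi_i'>0$, such that

$$\partial S/\partial x_a=\varphi_{\iota(a)}(P_a(x)),\qquad a\in\mathcal V.$$

It is a *weighted potential* if $\varphi_i(t)=w_it$ with constants $w_i>0$.

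On a convex open set, a calibrated potential exists exactly when there are continuous functions $w_i=\varphi_i'>0$ such that

$$\mathrm{diag}\{w_{\iota(a)}(P_a(x))\}\,DP(x)\ \text{ is symmetric.} \tag{4}$$

If $P$ is affine, evaluating (4) at $x^*$ shows that a calibrated potential exists only if a weighted one does. In general the two notions differ (Section V-C).

**Definition 3.** Let $a,b$ belong to the same coalition. A transfer of $q>0$ from $a$ to $b$ is *downhill* if $P_a>P_b$ on the whole segment $x+t(e_b-e_a)$, $0\le t\le q$.

A *downhill cycle* is a nonempty finite sequence of downhill transfers that returns to its feasible starting point. A *1-trap* is a downhill cycle whose links connect every coalition.

A *2-trap* is a closed feasible route of the following form. It begins with finitely many arcs, possibly none, of flows $\dot x=-L^2P(x)$ on undirected graphs. It ends with a nonempty finite sequence of downhill transfers whose links connect every coalition.

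**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent:*

*(a) $\Gamma$ has a calibrated potential;*

*(b) $\mathsf A_1$ is reliable;*

*(c) $\mathsf A_1$ is weakly reliable;*

*(d) no replica has a downhill cycle.*

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent:*

*(a) $\Gamma$ has a weighted potential;*

*(b) $\mathsf A_2$ is reliable;*

*(c) $\mathsf A_2$ is weakly reliable.*

Necessity follows from a local result that does not use monotonicity.

**Theorem 3.** *Let $P$ be a $C^1$ diffeomorphism of an open set $U$ onto $P(U)$, with inverse $h$. Let $x^*\in U\cap\Omega$ have level prices. Let $J_i=[T_i^-,T_i^+]$ be intervals such that $K=\prod_iJ_i^{n_i}$ satisfies $P(x^*)\in K^\circ$ and $K\subset P(U)$. Suppose that $\mathcal D(h(p))$ is strongly connected for every level $p\in K$.*

*If no replica has a $\sigma$-trap in which all copies stay in $U$, then (4) holds on $h(K^\circ)$ for some continuous functions $w_i>0$ on $J_i^\circ$. If $\sigma=2$, these functions are constant.*

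### B. Convergence Analysis

Three lemmas are needed. Their proofs are in Appendices A–C.

**Lemma 1.** *Under Assumption 1, a calibrated potential makes $\mathsf A_1$ reliable, and a weighted potential makes $\mathsf A_2$ reliable.*

**Lemma 2.** *Let Assumption 1 hold and let $\Gamma^r$ have a $\sigma$-trap.*

*(i) There are $B$, $\delta>0$, $\alpha_0>0$ and a nonempty relatively open set of feasible states of $\Gamma^r$ with the following property. From each of these states and for each $\alpha\le\alpha_0$, a $B$-connected sequence of undirected graphs can be chosen during the run so that $\mathsf A_\sigma$ does not converge to $x^*$. This remains true if $P(x(k))$ is evaluated with errors of norm at most $\delta$.*

*(ii) $\mathsf A_\sigma$ is not weakly reliable.*

*(iii) If $P$ is affine, the failure in (ii) can be made exponential divergence, from initial states arbitrarily close to $x^*$.*

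The third lemma uses the setting of Theorem 3. Fix $m\ge1$ and let $T_i^-=T_{i,0}<\dots<T_{i,m}=T_i^+$ be equally spaced. Imagine a reservoir of resource $i$ at each price $T_{i,j}$.

A *ledger* is an array $z=(z_{i,j})$ with $\sum_jz_{i,j}=0$ for every $i$. It records the gains of the reservoirs. The tail sums

$$Z_{i,j}=\sum_{j'\ge j}z_{i,j'},\qquad 1\le j\le m,$$

are linear coordinates on the space of ledgers. A ledger is *uphill* if all its tail sums are positive. We use ledgers of two kinds.

- A *tour* is a closed polygon in $U$ that starts in $h(K^\circ)$. Each edge changes one coordinate $x_a$ by some $q\ne0$ and carries a label $j$. On the closed edge we require $P_a<T_{\iota(a),j}$ if $q>0$, and $P_a>T_{\iota(a),j}$ if $q<0$. The *tour ledger* is $-\sum_{\text{edges}}q\,e_{\iota(a),j}$.

- Take a coalition $i$, an undirected graph $G$ on nodes $1,\dots,g$ with Laplacian $L_G$, and labels $j(1),\dots,j(g)$. Put $v_u=T_{i,j(u)}$. The *graph ledger* is $-\sum_u(L_G^2v)_u\,e_{i,j(u)}$.

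Tour ledgers are *admissible* for $\sigma=1$. Both kinds are admissible for $\sigma=2$.

**Lemma 3.** *If a finite sum of admissible ledgers is uphill, then some replica has a $\sigma$-trap in which all copies stay in $U$.*

**Proof of Theorem 3.** We abbreviate $\varphi_{\iota(a)}$ to $\varphi_a$, and likewise for $w$.

*Step 1: Separation.* The uphill ledgers form an open convex cone. If a nonnegative combination of admissible ledgers were uphill, then so would be one with rational coefficients, and hence one with integer coefficients. Lemma 3 excludes this.

Hence some nonzero linear functional is nonpositive on admissible ledgers and nonnegative on uphill ones. It has the form $\sum\theta_{i,j}Z_{i,j}$ with $\theta_{i,j}\ge0$, and we normalize $\sum\theta_{i,j}=1$. Put $\varphi_i^m(T_{i,j})=\sum_{1\le j'\le j}\theta_{i,j'}$ and interpolate linearly. The functional equals $\sum\varphi_i^m(T_{i,j})z_{i,j}$. Thus every tour satisfies the Clausius-type inequality

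$$\sum_{\text{edges}}q\,\varphi_a^m(T_{\iota(a),j})\ge0. \tag{5}$$

If $\sigma=2$, every labeled graph also satisfies

$$\varphi_i^m(v)^TL_G^2v\ge0, \tag{6}$$

where $\varphi_i^m$ acts entrywise. By Helly's selection theorem, along a subsequence of $m\to\infty$ each $\varphi_i^m$ converges pointwise on $J_i$ to a nondecreasing function $\varphi_i$. Moreover,

$$\sum_i\big(\varphi_i(T_i^+)-\varphi_i(T_i^-)\big)=1. \tag{7}$$

*Step 2: Some $\varphi_i$ is nonconstant on $J_i^\circ$.* Suppose instead that $\varphi_i\equiv c_i$ on $J_i^\circ$ for all $i$. By (7), some $\varphi_i$ jumps at an endpoint $T$ of $J_i$.

Take a level vector with value $T$ on $\mathcal V_i$ and interior values elsewhere. At its preimage, strong connectivity gives $a\in\mathcal V_i$ and $b\notin\mathcal V_i$ with $\partial P_a/\partial x_b\neq0$. Move the other prices of $\mathcal V_i$ slightly inward. This gives $y\in U$ at which $P_a=T$, all other prices are interior, and $\partial P_a/\partial x_b\ne0$.

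For small $\rho$ of suitable sign, the points $y^\pm=y\pm\rho e_b$ satisfy $P_a(y^-)<T<P_a(y^+)$. For small $\varepsilon>0$, consider the rectangle

$$y^-\to y^-+\varepsilon e_a\to y^++\varepsilon e_a\to y^+\to y^-.$$

Agent $a$ receives $\varepsilon$ at prices below $T$ and gives it away at prices above $T$. All other prices remain interior.

If $T=T_i^+$, start at $y^-$ and label the edge on which $a$ gives by $m$. For large $m$, the other three edges can be labeled by grid points in fixed compact subsets of the open intervals. On those sets $\varphi_l^m\to c_l$ uniformly. The two edges of $b$ cancel in the limit, and (5) gives $c_i\ge\varphi_i(T_i^+)$.

If $T=T_i^-$, start at $y^+$ and label the edge on which $a$ receives by $0$. The same argument gives $\varphi_i(T_i^-)\ge c_i$. Either conclusion contradicts the jump.

*Step 3: An identity on closed curves.* Let $p(t)$ be a closed polygon in $K^\circ$ such that, for each agent $c$ and almost every $t$, the function $\varphi_c$ is continuous at $p_c(t)$. Put $\gamma=h\circ p$. We claim that

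$$\sum_c\oint\varphi_c(p_c)\,\dot\gamma_c\,dt=0. \tag{8}$$

Fix $\eta>0$ smaller than the distance from the polygon to $\partial K$. Cut $\gamma$ into short pieces, and replace each piece by a staircase with the same endpoints that changes each coordinate at most once. If the pieces are short enough, the staircases lie in $U$, and all prices on a piece and on its staircase are within $\eta/4$ of their values at the start of the piece.

For large $m$, label each edge by a grid point at distance between $\eta/2$ and $3\eta/4$ from that starting price, above it if $q>0$ and below it if $q<0$. This is a tour. Each label is within $\eta$ of $p_c(t)$ throughout its piece, and $q$ is the integral of $\dot\gamma_c$ over the piece. By monotonicity and (5),

$$0\le\sum_c\oint\Big[\varphi_c^m(p_c+\eta)(\dot\gamma_c)_+-\varphi_c^m(p_c-\eta)(\dot\gamma_c)_-\Big]dt.$$

Let $m\to\infty$ and then $\eta\to0$. By dominated convergence the left side of (8) is nonnegative. Reversing the curve proves (8).

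Now write $H=Dh$ and fix agents $a\ne b$. Apply (8) to the boundary of a rectangle $Q=[u_1,u_2]\times[v_1,v_2]$ in the coordinates $(p_a,p_b)$. Take its sides and all frozen coordinates at continuity points, which excludes only countably many values. The terms with $c\ne a,b$ vanish because $\varphi_c(p_c)$ is constant. Stieltjes integration by parts in the remaining two terms gives

$$\iint_QH_{ab}\,d\varphi_a(u)\,dv=\iint_QH_{ba}\,du\,d\varphi_b(v). \tag{9}$$

*Step 4: Regularity.* The block pattern of a matrix is strongly connected exactly when no nonempty proper set of coalitions spans an invariant coordinate subspace. Inversion preserves invariant subspaces. So $H(p)$ has a strongly connected block pattern at every level $p\in K$.

Fix $i$ and $T\in J_i^\circ$, and take a level $p\in K^\circ$ with value $T$ on $\mathcal V_i$. There are $a\in\mathcal V_i$ and $b\notin\mathcal V_i$ with $H_{ab}\ne0$ on a cube around $p$. Choose $v_1<v_2$ and the frozen coordinates at continuity points in this cube. The functions

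$$F(u)=\int_{v_1}^{v_2}H_{ab}\,dv,\qquad \tilde F(u)=\int_{v_1}^{v_2}H_{ba}\,d\varphi_b(v)$$

are continuous near $T$, and $F\neq0$ there. Identity (9) holds for a dense set of $u_1,u_2$, so $F\,d\varphi_i=\tilde F\,du$ as measures near $T$.

Hence every $\varphi_i$ is $C^1$ on $J_i^\circ$. Put $w_i=\varphi_i'\ge0$. Shrinking $Q$ in (9) yields

$$w_a(p_a)H_{ab}(p)=w_b(p_b)H_{ba}(p),\qquad p\in K^\circ. \tag{10}$$

With $W=\mathrm{diag}\{w_a(p_a)\}$ this reads $WH=H^TW$. Therefore $WH^{-1}$ is symmetric, which is (4).

*Step 5: Positivity.* Suppose $w_l(T)=0$, and let $p\in K^\circ$ be any level vector with value $T$ on $\mathcal V_l$. By (10), if $w_b(p_b)=0$ and $H_{ab}(p)\ne0$, then $w_a(p_a)=0$. By strong connectivity, all weights vanish at $p$.

The values of $p$ on the other coalitions are arbitrary, so $w_i\equiv0$ for $i\neq l$. Repeating the argument from such an $i$ gives $w_l\equiv0$. This contradicts Step 2, so all $w_i$ are positive.

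*Step 6: The case $\sigma=2$.* Monotone functions that converge to a continuous limit do so locally uniformly. So (6) gives $(L_G\varphi_i(v))^TL_Gv\ge0$ for every graph $G$ and every $v$ with entries in $J_i^\circ$.

Fix $t_1<t_2<t_3$ in $J_i^\circ$. Let $G$ be a star with center value $t_2$, with $\nu g_1$ leaves at $t_1$ and $\nu g_3$ leaves at $t_3$. Divide the inequality by $\nu^2$ and let $\nu\to\infty$. Only the center contributes to the limit, so

$$\big[g_1(\varphi_i(t_2)-\varphi_i(t_1))-g_3(\varphi_i(t_3)-\varphi_i(t_2))\big]\big[g_1(t_2-t_1)-g_3(t_3-t_2)\big]\ge0$$

for all positive integers $g_1,g_3$. The two brackets must change sign at the same value of $g_1/g_3$, since otherwise a rational ratio between those values would make the product negative. Thus $\varphi_i$ is affine and $w_i$ is constant. ∎

**Proof of Theorems 1 and 2.** In both theorems, (a) implies (b) by Lemma 1, and (b) clearly implies (c). A calibrated potential gives the function $\sum_sS(x^s)$ on each replica. Along a downhill transfer its derivative is $\varphi_i(P_b)-\varphi_i(P_a)<0$. So (a) implies (d) in Theorem 1.

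By Lemma 2, (c) implies that no replica has a $\sigma$-trap. Condition (d) implies the same for $\sigma=1$. It remains to derive (a) from the absence of traps.

Apply Theorem 3 with $U=\mathbb R^{\mathcal V}$ and boxes increasing to the whole space. On each box the weights are unique up to a common factor. Indeed, if $w$ and $\tilde w$ both satisfy (4), then at every level price vector the ratios $\tilde w_i/w_i$ agree along the arcs of $\mathcal D$, and hence for all $i$. These ratios depend on $N\ge2$ independent variables, so they are constant.

Normalize $w_1$ to equal $1$ at the equilibrium price of coalition 1. The weights then agree on overlaps, and (4) holds on $\mathbb R^{\mathcal V}$. For $\sigma=2$ the weights are constants. This proves (a). ∎

**Remark 1.** The obstruction is not peculiar to (3). Consider any continuous memoryless rule that, on a single link, moves resource toward the lower price whenever the two prices differ. In continuous time it follows a downhill cycle under suitable periodic switching. This covers saturated and fractional-power rules.

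**Remark 2.** Assumption 2 cannot be dropped. The game $f_1=x_1^2/2$, $f_2=x_2^2/2+x_1x_2$ violates (4), but its replicas have no downhill cycles. Coalition 1 cannot move in a cycle, because its cost depends only on its own decisions. Then coalition 2 cannot move either.

## IV. Distributed NE Computation for General Games

### A. Algorithm Design

For games without a calibrated potential, transfers have to be driven by something other than current price differences. Give each agent a smoothed price $\lambda_a$, with arbitrary initial value, and set

$$\begin{aligned}x(k+1)&=x(k)-\tau L(k)\lambda(k),\\ \lambda(k+1)&=\lambda(k)-\tau L(k)\lambda(k)+\beta\big(P(x(k))-\lambda(k)\big),\end{aligned} \tag{11}$$

where $x(0)\in\Omega$ and $0<\tau\le1/\max_in_i$. As in (3), each agent uses its own price and sends one number. The increment of $x-\lambda$ does not involve the graph. Cancellations of this kind are familiar from tracking methods for a single coalition [17].

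### B. Convergence Analysis

The matrices $C(k)=I-\tau L(k)$ are doubly stochastic. Their diagonal entries and all their other nonzero entries are at least $\tau$. By the standard averaging theorem [18], there are $\Theta\ge1$ and $\varrho\in(0,1)$, depending only on $\tau$, $B$ and the $n_i$, such that every $B$-connected sequence satisfies

$$\|C(k+t-1)\cdots C(k)v\|\le\Theta\varrho^t\|v\|,\qquad v\in\mathcal Z.$$

**Theorem 4.** *Let Assumption 1 hold, and put $\Lambda_1=\Lambda+1$. Suppose that*

$$0<\beta\le\frac{\mu(1-\varrho)}{8\Theta\Lambda_1^2}.$$

*Then, along every $B$-connected sequence of balanced digraphs, (11) keeps $x(k)\in\Omega$ and satisfies $\|x(k)-x^*\|=O((1-\beta\mu/4)^k)$.*

**Proof.** Feasibility follows from balance. Put $u=\Pi\lambda$ and $v=x-x^*-u$. Both lie in $\mathcal Z$, and

$$u(k+1)=C(k)u+\beta(\Pi P(x)-u),\qquad v(k+1)=v-\beta(\Pi P(x)-u),$$

with the right sides evaluated at step $k$. Since $\beta\le\mu/\Lambda^2$, strong monotonicity gives $\|v-\beta\Pi P(x^*+v)\|\le(1-\beta\mu/2)\|v\|$.

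Define $\|u\|_k=\sup_{t\ge0}\varrho^{-t}\|C(k+t-1)\cdots C(k)u\|$. Then $\|u\|\le\|u\|_k\le\Theta\|u\|$ and $\|C(k)u\|_{k+1}\le\varrho\|u\|_k$. Consequently,

$$\begin{aligned}\|v(k+1)\|&\le(1-\beta\mu/2)\|v\|+\beta\Lambda_1\|u\|_k,\\ \|u(k+1)\|_{k+1}&\le\varrho\|u\|_k+\beta\Theta\Lambda_1(\|v\|+\|u\|_k).\end{aligned}$$

Let $\gamma=\mu/(4\Theta\Lambda_1)$ and $V(k)=\|v(k)\|+\gamma\|u(k)\|_k$. Then

$$V(k+1)\le(1-\beta\mu/4)\|v\|+(\gamma\varrho+\beta\Lambda_1+\beta\mu/4)\|u\|_k.$$

The step condition gives $\beta(\Lambda_1+\mu/4+\gamma\mu/4)\le2\beta\Lambda_1\le\gamma(1-\varrho)$. Hence $V(k+1)\le(1-\beta\mu/4)V(k)$. ∎

## V. Examples

### A. Business Budget Allocation

Both numerical cases in [1] have symmetric Jacobians, so they are potential games and tolerate switching.

In Case 1 of [1], change the coefficient of $x_{11}x_{31}$ in $f_{11}$ from $0.5$ to $0.51$. Assumptions 1 and 2 still hold. In (4) at $x^*$, the agent pair $(12,32)$ requires $w_1=w_3$, while the pair $(11,31)$ forbids it. By Theorem 3 and Lemma 2(iii), in some replica both algorithms (3) can diverge exponentially on connected graphs, for every sufficiently small step.

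### B. The Number of Agents Needed

Take two coalitions with one agent each, zero budgets, and

$$f_1=\tfrac12x_1^2+\kappa x_1x_2,\qquad f_2=\tfrac12x_2^2-\kappa x_1x_2,\qquad\kappa>0.$$

**Proposition 1.** *The replica $\Gamma^r$ has a 1-trap if $r>\pi/\arctan\kappa$. It has none if $r<1+1/\kappa$.*

The proof is in Appendix D. For $\kappa=0.1$, the first trap appears at between 11 and 32 agents per coalition. Traps therefore occur at moderate sizes, yet no fixed size detects every conflict.

### C. Splittable Routing

In the routing game of [19], users divide their demands among parallel links. User $i$ pays $f_i=\sum_jx_{ij}\ell_j(Y_j)$, where $Y_j=\sum_ix_{ij}$.

**Proposition 2.** *Let $N\ge3$, let each $\ell_j$ be $C^2$ with $\ell_j'>0$ and $\ell_j''\ge0$, and let $x^*$ be an equilibrium with all flows positive. The following are equivalent.*

*(a) There is a neighborhood of $x^*$ in which no replica has a downhill cycle.*

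*(b) Near the equilibrium loads, either all $\ell_j$ are affine, or all have the form $\ell_j(Y)=c+a_je^{b_jY}$ with a common $c$.*

**Proof.** The prices are $P_{ij}=\ell_j+x_{ij}\ell_j'$. The Jacobian block of link $j$ is $\ell_j'I+v\mathbf 1^T$ with $v_i=\ell_j'+x_{ij}\ell_j''>0$. It is invertible and has positive entries, so Theorem 3 applies near $x^*$. Under (a), it gives

$$w_1(P_{1j})(\ell_j'+x_{1j}\ell_j'')=w_2(P_{2j})(\ell_j'+x_{2j}\ell_j'').$$

Since $N\ge3$, the quantities $p=P_{1j}$, $x_{2j}$ and $Y_j$ vary independently, and the right side does not depend on $p$. So, for each $j$ and each $Y_j$ near equilibrium, $1/w_1(p)$ is a positive multiple of

$$(\ell_j')^2+(p-\ell_j)\ell_j''$$

on a fixed interval around the equilibrium price of user 1. In particular, $1/w_1$ is affine there.

If $1/w_1$ is constant, all $\ell_j''$ vanish. Otherwise let $c$ be its root. Then $(\ell_j-c)\ell_j''=(\ell_j')^2$, so $\ell_j>c$ and $\log(\ell_j-c)$ is affine. This proves (b).

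Conversely, affine latencies give an exact potential. For exponential latencies,

$$\log(P_{ij}-c)=\log a_j+b_jY_j+\log(1+b_jx_{ij}),$$

which is a gradient field. So $\varphi_i(p)=\log(p-c)$ gives a calibrated potential near $x^*$, and this excludes downhill cycles there. ∎

The exponential games have no weighted potential, since their weights cannot be constant. The M/M/1 delay $1/(\text{capacity}-Y)$ is in neither family, so it admits downhill cycles arbitrarily close to equilibrium. Affine and exponential costs also appear in Harks and Klimm's existence theorem for unsplittable weighted congestion games [13]. There the exponent must be common to all links, whereas here it is the additive constant.

## VI. Conclusion

For mutually interacting coalitions, memoryless marginal-cost exchange tolerates switching at all sizes exactly when the game has a calibrated potential. Its squared-Laplacian form requires a weighted potential. Strong monotonicity alone is therefore insufficient, although it becomes sufficient with one extra scalar per agent.

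The characterization concerns worst-case switching and all replicas of a game. The convergence results assume that each agent can evaluate its price and has no local bounds. Estimating the smallest trap of a general game remains open.

## Appendix

### A. Proof of Lemma 1

Replicas inherit the potential, so it suffices to treat $\Gamma$. The Hessian of $S$ is the symmetric matrix (4). The principal minors of $DP$ are positive because its symmetric part is positive definite. The same then holds for the minors of the Hessian, which is therefore positive definite.

Since $\nabla S(x^*)$ is level, $x^*$ is the unique minimizer of the convex function $S$ on $\Omega$. Its sublevel sets in $\Omega$ are thus compact. Fix one, $\mathcal C$, that contains the initial states. Below, $c$ and $C$ are positive constants depending only on the game, $\mathcal C$ and $B$.

Let $E_k(p)$ be the sum of $(p_a-p_b)^2$ over the arcs at step $k$. Then $\|L(k)^\sigma p\|^2\le CE_k(p)$. For $x\in\mathcal C$ and $p=P(x)$, we claim that

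$$\nabla S(x)^TL(k)^\sigma p\ge cE_k(p). \tag{12}$$

For $\sigma=1$, let $\Phi_i'=\varphi_i$. Strong convexity of $\Phi_i$ on bounded intervals gives

$$\varphi_i(p_a)(p_a-p_b)\ge\Phi_i(p_a)-\Phi_i(p_b)+c(p_a-p_b)^2.$$

Sum over the arcs. The $\Phi_i$ terms cancel by balance, which gives (12). For $\sigma=2$, the left side of (12) is $\sum_iw_i\|L_i(k)p_i\|^2$. This is at least $cE_k(p)$, because the $L_i(k)$ are symmetric and range over a finite set.

For small $\alpha$, a step from $\mathcal C$ has length at most 1. Taylor's formula and (12) then give

$$S(x(k+1))\le S(x(k))-\tfrac12c\alpha E_k(p(k)),$$

so the iterates stay in $\mathcal C$.

Put $F_k=\sum_{t=k}^{k+B-1}E_t(p(t))$. Within this window, $\|p(t)-p(k)\|^2\le CF_k$. By joint connectivity, with a larger constant $C'$,

$$\|\Pi p(k)\|^2\le C\sum_{t=k}^{k+B-1}E_t(p(k))\le C'F_k.$$

On $\mathcal C$, the gap $S-S(x^*)$ is bounded above and below by positive multiples of $\|x-x^*\|^2$. By (2), it shrinks by a factor $1-c'\alpha$ every $B$ steps, for some $c'>0$. ∎

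### B. Proof of Lemma 2

Let $x^0$ be the starting point of the trap. The last transfer ends at $x^0$ with unequal prices, so $x^0\ne x^*$. Let $\mathcal B$ be the closed ball in $\Omega$ around $x^0$ of small radius $\rho<\|x^0-x^*\|$.

*Steering.* Take $x,x'\in\mathcal B$. Run the flow arcs of the trap from $x$. The state reached differs from its nominal value by a vector in $\mathcal Z$ of size $O(\rho)$. The directions $e_b-e_a$ of the transfers span $\mathcal Z$, because their links connect every coalition. So the transferred amounts can be changed by $O(\rho)$ to end exactly at $x'$.

For small $\rho$, the amounts stay positive and the price gaps stay bounded away from zero. On a single link, $L^\sigma=2^{\sigma-1}L$, so the flow $\dot x=-L^\sigma P(x)$ performs each transfer in bounded time. Thus a schedule of graphs steers this flow from $x$ to $x'$. Its number of phases, its duration and its trajectory are bounded uniformly in $x$ and $x'$.

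*Discretization.* Round the durations up to multiples of $\alpha$, and run

$$x(k+1)=x(k)-\alpha L(k)^\sigma P(x(k))+d(k).$$

Call this a lap. By the discrete Grönwall inequality, the iterates stay within

$$C\Big(\alpha+\sum_k\|d(k)\|\Big) \tag{13}$$

of the continuous route, where the sum runs over the preceding steps of the lap and $C$ is uniform. If (13) is at most $\rho$, a lap aimed at $x^0$ ends in $\mathcal B$. Laps can then be repeated forever, which excludes convergence to $x^*$.

The bounds on $d(k)$ below hold while the iterates are within $\rho$ of the route. By (13) and induction, they hold throughout the lap.

(i) Replace every $B$th graph by a connected one in each coalition. The sequence becomes $B$-connected. These replacements and the price errors give $\sum\|d(k)\|=O(1/B+\alpha+\delta)$ per lap. Choose $B$ large and $\delta,\alpha_0$ small.

(ii) Take $\nu$ copies of $\Gamma^r$, all starting at $x^0$, and fix a spanning tree $\mathcal T$ of each coalition of $\Gamma^r$. Replace a scheduled graph $G$ by the graph with the following edges:

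- $(a,s)$ to $(b,t)$ for all $s,t$, if $ab\in G$;
- $(a,s)$ to $(b,s)$, if $ab\in\mathcal T\setminus G$;
- $(a,s)$ to $(a,s+1)$ for $s<\nu$.

This graph is connected. Its Laplacian preserves vectors that do not depend on $s$, and acts on them as $\nu L_G+L_{\mathcal T\setminus G}$.

The copies therefore remain equal. They follow (3) with step $\tilde\alpha=\alpha\nu^\sigma$ and matrices $(L_G+\nu^{-1}L_{\mathcal T\setminus G})^\sigma$. Using $\tilde\alpha$ in the discretization, we have $\sum\|d(k)\|=O(1/\nu)$ per lap. Fix $\nu$ large. Convergence in $\Gamma^{r\nu}$ then fails for every sufficiently small $\alpha$.

(iii) Translate $x^*$ to the origin, so that (3) is linear. In (ii), aim each lap at $(1+\theta)x^0$, where $\theta=\rho/\|x^0\|$. The endpoint divided by $1+\theta$ lies in $\mathcal B$. Use the schedule of that rescaled point for the next lap.

After $t$ laps the state lies in $(1+\theta)^t\mathcal B$. For fixed $\alpha$ the laps have bounded length, so the divergence is exponential. By linearity, the initial state can be scaled toward the origin. ∎

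### C. Proof of Lemma 3

Let $z$ be the uphill sum and let $M$ be a large integer. Constants in $O(\cdot)$ do not depend on $M$. The replica has three kinds of copies.

- For each $j$ there are $M$ *reservoir* copies, in the state where every agent of every coalition $i$ has price $T_{i,j}$. Let $A_{i,j}$ be the set of their $Mn_i$ agents in coalition $i$.
- For each tour in the sum there is one *working* copy, at the start of that tour.
- There are $r_1$ *idle* copies at $x^*-d/r_1$, where $d$ is the sum of $x^s-x^*$ over all other copies. Choose $r_1$ so large that they lie in a fixed closed ball around $x^*$ inside $h(K^\circ)$.

The average of all copies is $x^*$, so the initial state is feasible. The trap has four phases. Throughout, each reservoir copy stays within $O(1/M)$ of its initial state, and so do its prices.

*Phase 1: Graph ledgers ($\sigma=2$ only).* Number each $A_{i,j}$ by the residues modulo $Mn_i$. For each graph ledger in the sum and each residue $t$, place node $u$ of its graph on agent $t+u$ of $A_{i,j(u)}$. These agents are distinct for large $M$. Run $\dot x=-L^2P(x)$ on this graph for time $1/(Mn_i)$, with all other agents isolated.

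Each copy is active for total time $O(1/M)$. Each agent of $A_{i,j}$ occupies each node labeled $j$ exactly once. Its gain is therefore the $(i,j)$ entry of the graph ledger divided by $Mn_i$, up to $O(M^{-2})$.

*Phase 2: Tours.* Each working copy runs around its tour. An edge of coalition $i$ with label $j$ is cut into $Mn_i$ equal parts, and each part is traded with a different agent of $A_{i,j}$. The inequalities defining a tour are strict on compact edges, so these transfers are downhill for large $M$. The working copies return exactly to their initial states.

*Phase 3: Connection.* Each agent of a working or idle copy, say in coalition $i$, takes an amount $\varepsilon$ from an agent of $A_{i,m}$ and hands it to an agent of $A_{i,0}$. Its price lies in a fixed compact subset of $J_i^\circ$, so both transfers are downhill for large $M$ and small $\varepsilon$. Choose $\varepsilon$ so that the total amount moved is at most $M^{-2}$.

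*Phase 4: Restoration.* Relative to its initial state, each agent of $A_{i,j}$ now has surplus $(z_{i,j}+O(1/M))/(Mn_i)$. For $j=m,\dots,2$, every agent of $A_{i,j}$ passes its whole current surplus, in equal shares, to the agents of $A_{i,j-1}$. By induction, this surplus is

$$\frac{Z_{i,j}+O(1/M)}{Mn_i}>0.$$

After this, each agent of $A_{i,1}$ has a positive surplus. Each agent of $A_{i,0}$ has a positive deficit, because $z_{i,0}=-Z_{i,1}$. All other agents of the coalition are restored, so by conservation the two totals are equal. Let each agent of $A_{i,1}$ divide its surplus among $A_{i,0}$ in proportion to those deficits. Every agent is now back at its initial state.

Adjacent grid prices differ by a fixed amount, so all transfers of Phase 4 are downhill for large $M$. They connect the reservoir agents of each coalition, and Phase 3 attaches all other agents. For large $M$ and small $\varepsilon$, every copy stays in $U$. ∎

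### D. Proof of Proposition 1

*Existence.* Put $\psi=\arctan\kappa>\pi/r$ and $\theta_s=t+2\pi s/r$. Consider the closed feasible curve $x_1^s=\cos\theta_s$, $x_2^s=\sin\theta_s$. The prices in coalition 1 are $\cos(\theta_s-\psi)/\cos\psi$.

Take $j$ agents of coalition 1 with the highest prices, where $1\le j<r$ and ties are broken arbitrarily. Their phases are consecutive, with midpoint $\bar\theta$ within $\pi/r$ of $\psi$. Hence $\bar\theta\in(0,\pi)$, and their total velocity is

$$-\sin\bar\theta\,\frac{\sin(j\pi/r)}{\sin(\pi/r)}<0.$$

Coalition 2 behaves identically, with $\theta_s-\pi/2$ in place of $\theta_s$.

Consider the cone generated by the vectors $e_b-e_a$ with $a,b$ in one coalition and $P_a>P_b$. Its polar consists of the vectors $u$ with $u_a\ge u_b$ for all such pairs. Decomposing $u$ into superlevel sets shows that $u^T\dot x<0$ unless $u$ is level. So $\dot x$ is in the interior of the cone relative to $\mathcal Z$.

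Cover the curve by finitely many open arcs. On each, $\dot x$ stays in a compact convex subset of the interior of one such cone, and the generating pairs keep a price gap bounded away from zero. Subdivide the curve into pieces of small duration $\Delta$, each inside one arc.

Each chord is then a combination of all generators of its cone with positive coefficients $O(\Delta)$. For small $\Delta$, these transfers are downhill when performed in succession. Their directions span $\mathcal Z$, so their links connect both coalitions.

*Nonexistence.* In a 1-trap, let $D_i$ be the largest value of $\max_sx_i^s-\min_sx_i^s$. During a downhill transfer from $a$ to $b$ in coalition 1, we have $x_b-x_a<\kappa D_2$. Let $\Sigma_j$ be the sum of the $j$ largest allocations in coalition 1, and let $M_j$ be its maximum over the cycle. Then $M_0=M_r=0$.

Fix $0<j<r$. We claim that, at some time when $\Sigma_j=M_j$, the $j$th and $(j+1)$th largest allocations differ by at most $\kappa D_2$. Otherwise no transfer enters the top $j$ agents near any maximizing time, so $\Sigma_j$ is also maximal slightly earlier. The set of maximizing times is closed, so it would be the whole cycle. The top $j$ agents would then form a fixed set that no transfer enters or leaves, contradicting connectivity.

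The difference in question is $2\Sigma_j-\Sigma_{j-1}-\Sigma_{j+1}$. Hence $2M_j-M_{j-1}-M_{j+1}\le\kappa D_2$, and discrete convexity gives $M_j\le\kappa D_2\,j(r-j)/2$.

Apply this with $j=1$ to the trap and to its image under $x\mapsto-x$. We obtain $D_1\le(r-1)\kappa D_2$, and likewise $D_2\le(r-1)\kappa D_1$. Since $D_1+D_2>0$, it follows that $(r-1)\kappa\ge1$. ∎
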